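\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\bigskip}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sig}{\mathbf{\Sigma}^1_2}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\large On the Converse of Nadler's Fixed Point Theorem with an Application to Contractive Games}

\bigskip \bigskip

\textbf{Abstract}
\end{center}

\noindent Fryszkowski's problem asks which set-valued maps are contractions for some complete metric. We give an exact condition for finite-valued maps on countable sets and prove that no condition of lower logical complexity exists: already for two-valued maps, the property is $\Sig$-complete. We also construct a finite-valued map of $[0,1]$ with closed graph which has the property if and only if the continuum hypothesis holds. As an application, we obtain the same conclusions for best responses in two-player games.

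\section{Introduction}

Fixed points of set-valued maps are the usual route to equilibrium in games and in economic models. When convexity is not available, the main tool is the theorem of Nadler (1969), by which a contraction with closed and bounded values on a complete metric space has a fixed point. The metric appears in the hypothesis of this theorem but not in its conclusion, so one is free to change it. This is how Loch-Temzelides (2022) treats local and uniform pointwise set-valued contractions, and through them pure-strategy Nash equilibria. The given metric is replaced by another complete one, not always topologically equivalent to it, for which the map contracts globally.

The reach of this method is the subject of a problem of Fryszkowski, recorded in Jachymski (2000): \textit{which set-valued maps on a set are contractions for some complete metric?} For single-valued maps, Bessaga (1959) found a remarkably simple answer. Such a metric exists exactly when every iterate of the map has a unique fixed point. For set-valued maps, the answers known to us concern finite sets, or maps with an endpoint, that is, a point $z$ with $F(z)=\{z\}$.

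We show that no answer of Bessaga's kind exists, and that it is lost as soon as two values are allowed. We first give a necessary and sufficient condition for finite-valued maps on countable sets (Proposition \ref{crit}). Our main result (Proposition \ref{main}) is that the two-valued maps on $\N$ which satisfy it form a complete $\Sig$ set. This is the largest complexity that the definition permits. It excludes every criterion phrased through periodic points, through Borel properties of all orbits, or through the existence of a Lyapunov function. On uncountable sets, we show that the problem contains the satisfiability problem for arbitrary families of countable disjunctions (Proposition \ref{sat}). As a result, for one explicit map of the unit interval the answer is independent of the usual axioms of set theory (Proposition \ref{ch}). The same is true for a two-player game with smooth payoffs on the unit square.

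All our examples have finite values, and each is a contraction either for every modulus in $(0,1)$ or for none. The negative results therefore hold whether or not the modulus is prescribed, and whether the values are required to be closed, bounded, or compact. We do not treat the different problem in which the new metric must generate a given topology.

\section{Review of Main Concepts}

Converses to Banach's theorem come in two forms. Bessaga (1959) started from a bare set, while Janos (1967) and Meyers (1967) preserved a given topology. Jachymski (2000) derived Bessaga's theorem from a Lyapunov function, namely a function $\varphi \geq 0$ that vanishes only at the fixed point and satisfies $\varphi (f(x))\leq \beta \varphi (x)$. Miculescu and Mihail (2017) proved a set-theoretic converse for finite families of maps, with a nonlinear contraction condition imposed on each map separately.

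For set-valued maps, Com\u{a}neci (2017) gave two partial answers to Fryszkowski's problem. One concerns finite sets. The other states that a map with an endpoint $z$ is a contraction for a complete bounded metric exactly when its iterated images shrink to $\{z\}$. Luchian obtained related results and studied the variant in which the contraction inequality is an equality; see the review in Vlatakis-Gkaragkounis and Xiong (2026, Appendix D.1). The latter authors proved a converse which preserves the topology of a compact space, again for maps with an endpoint. A contraction with an endpoint has no other fixed point, so this assumption removes the feature that distinguishes Nadler's theorem from Banach's.

Throughout, $\N=\{0,1,2,\ldots \}$. A \textit{set-valued map} on a nonempty set $X$ assigns to each $x\in X$ a nonempty set $F(x)\subseteq X$. It is \textit{finite-valued} if all these sets are finite, and \textit{two-valued} if each has exactly two points. We write $F(E):=\bigcup_{x\in E}F(x)$, and call $E$ \textit{invariant} if $F(E)\subseteq E$. A metric $d$ on $X$ gives the Hausdorff distance
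\begin{equation*}
H(E,E'):=\max \Big\{ \sup_{x\in E}d(x,E'),\ \sup_{y\in E'}d(y,E)\Big\} .
\end{equation*}

\begin{definition}
$F$ is a \textbf{contraction of modulus} $\beta \in (0,1)$ for $d$ if $H(F(x),F(y))\leq \beta d(x,y)$ for all $x,y\in X$. It is a \textbf{similarity of ratio} $\beta$ if equality always holds. $F$ is \textbf{contractive} if it is a contraction, of some modulus, for some complete metric on $X$.
\end{definition}

We will use the following standard fact (compare Nadler, 1969, and Hutchinson, 1981). Let $F$ be a finite-valued contraction on a complete metric space. Then $E\mapsto F(E)$ is a contraction of the complete space of nonempty compact subsets of $X$. Hence there is a unique nonempty compact set $A$ with $F(A)=A$, called the \textit{attractor}, and it contains every fixed point of $F$. Comparing $x$ with a nearest point of $A$ gives
\begin{equation}
d(y,A)\leq \beta d(x,A)\quad \text{for all }y\in F(x).  \label{approach}
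\end{equation}

To measure the complexity of a condition we use descriptive set theory; see Kechris (1995), especially Sections 14 and 37. A subset of a Polish space is \textit{analytic} if it is a projection of a Borel set, \textit{coanalytic} if its complement is analytic, and $\Sig$ if it is a projection of a coanalytic set. We write $2^{n}$, $2^{<\N}$ and $2^{\N}$ for the sets of binary strings of length $n$, of finite length, and of infinite length. The length of $s$ is $|s|$, and its initial segment of length $n$ is $s|n$.

\begin{definition}
A $\Sig$ subset of a Polish space is \textbf{complete} if every $\Sig$ subset of $2^{\N}$ is its preimage under a continuous map.
\end{definition}

The complement of a complete $\Sig$ set is not $\Sig$. In particular, such a set lies outside the $\sigma$-algebra generated by the analytic sets. Completeness has been used in this way to rule out characterizations in other subjects; see, for example, Todor\v{c}evi\'{c} and Vidny\'{a}nszky (2021). Since $\N^{\N}$ is homeomorphic to a $G_{\delta}$ subset of $2^{\N}$, every $\Sig$ set $P\subseteq 2^{\N}$ can be written as
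\begin{equation}
P=\{z:\exists \sigma \in 2^{\N}\ \forall \tau \in 2^{\N}\ \ (z,\sigma ,\tau )\notin W\},  \label{normal}
\end{equation}
where $W$ is a $G_{\delta}$ subset of $(2^{\N})^{3}$.

\section{Contractive Set-Valued Maps on Countable Sets}

We begin with a condition that makes no mention of a metric. If $\sim$ is an equivalence relation and $E,E'$ are sets, then $E\sim E'$ will mean that $E$ and $E'$ meet the same classes.

\begin{definition}
A \textbf{scaffold} for $F$ consists of a nonempty invariant set $A$, a map $\rho :X\rightarrow A$ which is the identity on $A$, a function $h:X\rightarrow \Z\cup \{\infty \}$ which is infinite exactly on $A$, and equivalence relations $\sim _{k}$ on $A$, $k\in \Z$. Each $\sim _{k}$ has finitely many classes, is refined by $\sim _{k+1}$, and has a single class if $k\leq 0$. In addition:
\begin{enumerate}
\item[(S1)] every decreasing sequence of classes, one for each $k\geq 0$, has exactly one common point;
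\item[(S2)] if $a\sim _{k}a'$, then $F(a)\sim _{k+1}F(a')$;
\item[(S3)] if $x\notin A$ and $y\in F(x)$, then $h(y)\geq h(x)+1$;
\item[(S4)] if $x\notin A$, then $\rho (F(x))\sim _{h(x)+1}F(\rho (x))$.
\end{enumerate}
\end{definition}

Note that (S4) is automatic when $h(x)<0$. When $A$ is a single point only (S3) remains, and $\beta ^{h}$ is a Lyapunov function as in Jachymski (2000). We have the following.

\begin{proposition}
\label{crit}For a finite-valued map $F$ on a set $X$, the following are equivalent: (a) $F$ is a contraction for a complete metric for which its attractor is totally disconnected; (b) $F$ has a scaffold; (c) for every $\beta \in (0,1)$, $F$ is a contraction of modulus $\beta$ for some complete ultrametric. If $X$ is countable, these hold if and only if $F$ is contractive.
\end{proposition}

\begin{proof}
Assume (a), with modulus $\beta$ and attractor $A$. Rescale so that $A$ has diameter at most $1$. Let $a\sim _{k}a'$ if $a$ and $a'$ are joined by a finite chain in $A$ with steps of length at most $\beta ^{k}$. The classes are open in $A$, hence finite in number and compact. Two distinct points of $A$ are separated by a clopen subset of $A$, which is at positive distance from its complement in $A$. This gives (S1). Applying the contraction property to each step of a chain gives (S2).

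For $x\notin A$, let $\rho (x)$ be a nearest point of $A$, and let $h(x)$ be the largest integer $k$ with $2d(x,A)\leq \beta ^{k}$. Then (\ref{approach}) gives (S3). It also gives (S4), since
\begin{eqnarray*}
H(\rho (F(x)),F(\rho (x))) &\leq &H(\rho (F(x)),F(x))+H(F(x),F(\rho (x))) \\
&\leq &2\beta d(x,A)\ \leq \ \beta ^{h(x)+1}.
\end{eqnarray*}

Next, assume (b) and fix $\beta \in (0,1)$. For $x\neq y$ put $d(x,y):=\beta ^{\nu (x,y)}$, where
\begin{equation}
\nu (x,y):=\max \{k\in \Z:k\leq h(x),\ k\leq h(y),\ \rho (x)\sim _{k}\rho (y)\}.  \label{nu}
\end{equation}
The maximum exists; when $x,y\in A$ this follows from (S1). For distinct points, $\nu (x,z)\geq \min \{\nu (x,y),\nu (y,z)\}$, so $d$ is an ultrametric. If $k=\nu (x,y)$, then (S2) and (S4) give
\begin{equation*}
\rho (F(x))\sim _{k+1}F(\rho (x))\sim _{k+1}F(\rho (y))\sim _{k+1}\rho (F(y)),
\end{equation*}
while $h\geq k+1$ on $F(x)\cup F(y)$. Thus $H(F(x),F(y))\leq \beta ^{k+1}=\beta d(x,y)$.

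For completeness it suffices to consider a Cauchy sequence $\{x_{i}\}$ of distinct points. Then $h(x_{i})\rightarrow \infty$, and for each $k$ the points $\rho (x_{i})$ eventually lie in one class of $\sim _{k}$. The sequence converges to the common point of these classes. This proves (c).

Finally, ultrametric spaces and countable metric spaces are totally disconnected. Hence (c) implies (a), and the last assertion follows.
\end{proof}

On a countable set, then, the modulus plays no role, just as in Bessaga's theorem. The criterion is nevertheless much more involved than his. It asks for the existence of an infinite object, which must pass the test (S1) along every infinite sequence. Our main result shows that both quantifiers are unavoidable. We give the set of two-valued maps on $\N$ the product topology, in which it is a Polish space.

\begin{proposition}
\label{main}The contractive two-valued maps on $\N$ form a complete $\Sig$ set. For each $\beta \in (0,1)$, the same is true of those that are contractions of modulus $\beta$ for some complete metric, and of those that are similarities of ratio $\beta$ for some complete metric.
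\end{proposition}

The proof has two parts. We first show that a single two-valued map can express the problem of putting compact topologies on a whole diagram of countable sets. We then construct diagrams in which compactness forces the choice of an infinite binary string and tests it against all others.

\begin{definition}
A \textbf{network} is a countably infinite directed graph together with a countable set $Y_{v}$ and a marked point $y_{v}\in Y_{v}$ for each vertex $v$, and a map $g_{e}:Y_{v}\rightarrow Y_{v'}$ for each arrow $e:v\rightarrow v'$. Each vertex receives a finite, nonzero number of arrows, and only finitely many directed paths start at it. A \textbf{ray} is a sequence of arrows $e_{m}:v_{m}\rightarrow v_{m-1}$, $m\geq 1$. A \textbf{solution} is a family of subsets $K_{v}\subseteq Y_{v}$, each with a compact metrizable topology, such that:
\begin{enumerate}
\item[(N1)] $K_{v'}=\{y_{v'}\}\cup \bigcup_{e:v\rightarrow v'}g_{e}(K_{v})$ for every $v'$, and each $g_{e}:K_{v}\rightarrow K_{v'}$ is continuous;
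\item[(N2)] for every ray, the decreasing compact sets $g_{e_{1}}\circ \cdots \circ g_{e_{m}}(K_{v_{m}})$ have exactly one common point.
\end{enumerate}
\end{definition}

Fix a network and number its arrows $1,2,3,\ldots$ Let $Y$ be the disjoint union of the sets $Y_{v}$ and two further points $o$ and $\zeta$. Define maps $r_{n}:Y\rightarrow Y$ as follows. The map $r_{0}$ is constant with value $\zeta$. If $n\geq 1$ and arrow $n$ is $e:v\rightarrow v'$, then $r_{n}=g_{e}$ on $Y_{v}$, and $r_{n}=y_{v'}$ elsewhere. On the countable set $X:=\{p\}\cup (\N\times Y)$, where $p$ is a new point, put
\begin{equation*}
f_{0}(p):=p,\quad f_{0}(n,y):=(n+1,y),\quad f_{1}(p):=(0,o),\quad f_{1}(n,y):=(0,r_{n}(y)).
\end{equation*}
The \textit{map of the network} is $F(x):=\{f_{0}(x),f_{1}(x)\}$. A shift along a sequence of blocks was used in a similar way by Nowak (2013), and by Banakh, Nowak and Strobin (2015), to realize countable compact spaces as attractors.

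Let $E:=\{0\}\times Y$. The map $f_{1}$ takes its values in $E$ and $f_{0}$ takes its values outside $E$, so $F$ is two-valued. The Hausdorff distance does not know which value is which. The point $\zeta$ is there to force every contraction metric to tell them apart.

\begin{lemma}
\label{nec}If the map of a network is contractive, then the network has a solution.
\end{lemma}

\begin{proof}
Let $F$ be a contraction of modulus $\beta$ for a complete metric $d$, with attractor $A$. We have $E=\{x:(0,\zeta )\in F(x)\}$, so $E$ is closed. If $x_{i}\rightarrow x$, then suitable points of $F(x_{i})$ converge to $f_{0}(x)\notin E$. These points eventually lie outside $E$, and so equal $f_{0}(x_{i})$. Thus $f_{0}$ is continuous.

Since $F(A)=A$, we have $f_{0}(A)=A\setminus E$ and $f_{1}(A)=A\cap E$. Both sets are compact, so they are at some distance $\delta >0$. Let $x,y\in A$ and $d(x,y)\leq \delta$. Some point of $F(y)$ lies within $\beta d(x,y)<\delta$ of $f_{i}(x)$, and it can only be $f_{i}(y)$. Hence, for $i=0,1$,
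\begin{equation}
d(f_{i}(x),f_{i}(y))\leq \beta d(x,y)\quad \text{whenever }x,y\in A\text{ and }d(x,y)\leq \delta .  \label{local}
\end{equation}

Write $A\cap E=\{0\}\times K$, and give $K$ the compact topology of this set. The fixed point $p$ lies in $A$, and $(n+1,y)\in A$ if and only if $(n,y)\in A$. Thus $A=\{p\}\cup (\N\times K)$, and the equality $f_{1}(A)=A\cap E$ becomes $K=\{o\}\cup \bigcup_{n}r_{n}(K)$. Since $(0,r_{n}(y))=f_{1}f_{0}^{n}(0,y)$, each $r_{n}$ is continuous on $K$ by (\ref{local}).

Put $K_{v}:=K\cap Y_{v}$. Then $K_{v'}$ is the union of the compact sets $r_{n}(K)$ over the finitely many arrows $n$ that end at $v'$. If arrow $n$ is $e:v\rightarrow v'$, then $r_{n}(K)=\{y_{v'}\}\cup g_{e}(K_{v})$, because $o\in K$. Hence the sets $K_{v}$ are compact and satisfy (N1).

For (N2), the decreasing compact sets $f_{0}^{n}(A)$ intersect in $\{p\}$, so their diameters tend to $0$. Let $n_{1},n_{2},\ldots$ be the numbers of the arrows of a ray. They are distinct, since the graph has no directed cycle, so $n_{m}\rightarrow \infty$. The $m$-th set in (N2), viewed in $\{0\}\times K$, is contained in
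\begin{equation*}
(f_{1}f_{0}^{n_{1}})\circ \cdots \circ (f_{1}f_{0}^{n_{m}})(A).
\end{equation*}
By (\ref{local}), for large $m$ the diameter of this set is at most that of $f_{0}^{n_{m}}(A)$. The sets in (N2) are nonempty, compact and decreasing, so they have exactly one common point.
\end{proof}

The converse holds in a strong form.

\begin{lemma}
\label{suf}If a network has a solution, then for every $\beta \in (0,1)$ its map is a similarity of ratio $\beta$ for some complete ultrametric.
\end{lemma}

\begin{proof}
Let $K\subseteq Y$ be the one-point compactification of the topological sum of $\{\zeta \}$ and the spaces $K_{v}$, with $o$ as the point at infinity. Each $r_{n}$ maps $K$ continuously into itself. Since each vertex receives finitely many arrows, every neighborhood of $o$ contains $r_{n}(K)$ for all large $n$. Let $A:=\{p\}\cup (\N\times K)$ be the one-point compactification of $\N\times K$. It is a countable compact Hausdorff space, hence metrizable and zero-dimensional. The maps $f_{0}$ and $f_{1}$ are continuous on $A$, and by (N1) their images partition $A$.

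For a string $w=i_{1}\ldots i_{k}$, let $A_{w}:=f_{i_{1}}\circ \cdots \circ f_{i_{k}}(A)$. We claim that $\bigcap_{k}A_{\omega |k}$ is a single point for every $\omega \in 2^{\N}$. If $\omega$ ends in zeros, this follows from $\bigcap_{n}f_{0}^{n}(A)=\{p\}$, by compactness and continuity. Otherwise $\omega =0^{n_{0}}10^{n_{1}}10^{n_{2}}1\ldots$, and for $w=0^{n_{0}}1\ldots 0^{n_{m}}1$ we have
\begin{equation*}
A_{w}=\{n_{0}\}\times r_{n_{1}}\circ \cdots \circ r_{n_{m}}(K).
\end{equation*}
Suppose that $n_{i}=0$ for some $i\geq 1$, or that arrow $n_{i+1}$ does not end where arrow $n_{i}$ begins. Then $r_{n_{i}}\circ r_{n_{i+1}}$ is constant and the claim is clear. In the remaining case the arrows $n_{1},n_{2},\ldots$ form a ray, $r_{n_{m+1}}(K)\subseteq K_{v_{m}}$, and the claim follows from (N2). By K\"{o}nig's lemma, the largest diameter of a set $A_{w}$ with $|w|=k$ tends to $0$, in any metric compatible with the topology of $A$.

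We now build a scaffold. For $k\geq 1$, let $a\sim _{k}a'$ if $a$ and $a'$ are joined by a finite chain of sets $A_{w}$ with $|w|=k$, in which consecutive sets meet. These relations are successively finer, and their classes are compact and finite in number. Every clopen subset of $A$ is a union of classes when $k$ is large, which gives (S1). The identity $f_{i}(A_{w})=A_{iw}$ gives (S2). Moreover, $f_{0}$ is injective and $A_{0}\cap A_{1}=\varnothing$, so for all $k\in \Z$
\begin{equation}
f_{0}(a)\sim _{k+1}f_{0}(a')\quad \text{if and only if}\quad a\sim _{k}a'.  \label{exact}
\end{equation}

Give arrow $n$ the length $n+1$, and let $c_{v}\geq 0$ be the greatest length of a directed path starting at $v$. Thus $c_{v}\geq c_{v'}+n+1$ when arrow $n$ goes from $v$ to $v'$. A point outside $A$ has the form $x=(n,y)$ with $y\in Y_{v}\setminus K_{v}$, and we put
\begin{equation*}
\rho (x):=(n,o),\qquad h(x):=n-c_{v}.
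\end{equation*}
Then $\rho \circ f_{0}=f_{0}\circ \rho$ and $h\circ f_{0}=h+1$. If $n$ is not the number of an arrow starting at $v$, then $f_{1}(x)=f_{1}(\rho (x))\in A$, and (S3) and (S4) hold at $x$. If arrow $n$ goes from $v$ to $v'$, then $h(f_{1}(x))\geq -c_{v'}\geq h(x)+1$, which gives (S3). In this case $h(x)<0$, which gives (S4).

By the proof of Proposition \ref{crit}, $F$ is a contraction of modulus $\beta$ for the complete ultrametric $\beta ^{\nu }$. To see that it is a similarity, take $x\neq y$ with $h(x)\leq h(y)$. By (\ref{nu}) and (\ref{exact}), $\nu (f_{0}(x),f_{0}(y))=\nu (x,y)+1$. Since $\rho (f_{0}(x))\in A_{0}$ and $\rho (f_{1}(y))\in A_{1}$, we also have
\begin{equation*}
\nu (f_{0}(x),f_{1}(y))\leq \min \{h(x)+1,0\}\leq \min \{h(x),0\}+1\leq \nu (x,y)+1.
\end{equation*}
Hence $d(f_{0}(x),F(y))\geq \beta d(x,y)$.
\end{proof}

We turn to the second part. Let $M\subseteq \bigcup_{n}(2^{n}\times 2^{n})$. Call $M$ \textit{avoidable} if there is $\sigma \in 2^{\N}$ such that, for every $\tau \in 2^{\N}$, the set $\{n:(\sigma |n,\tau |n)\in M\}$ is finite. We associate a network with $M$, and name each vertex after its set. For $n\in \N$ and $t\in 2^{<\N}$, the sets are the disjoint unions
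\begin{align*}
G_{n}& :=\{m\in \N:m\geq n\}\sqcup 2^{n}, && \text{with marked point }n, \\
B_{t}& :=\{s\in 2^{<\N}:s\supseteq t\}\sqcup \{C\subseteq \N:C\text{ finite}\}, && \text{with marked point }t, \\
T_{t}& :=\{m\in \N:m\geq |t|\}\sqcup \{\top ,\bot \}, && \text{with marked point }|t|.
\end{align*}
Write $[\Phi ]$ for $\top$ if the statement $\Phi$ is true, and for $\bot$ otherwise. The arrows are
\begin{align*}
G_{n+1}& \rightarrow G_{n}, && m\mapsto m,\quad u\mapsto u|n, \\
B_{t0},B_{t1}& \rightarrow B_{t}, && \text{the inclusions}, \\
G_{|t|}& \rightarrow T_{t}, && m\mapsto m,\quad u\mapsto [(u,t)\in M], \\
B_{t}& \rightarrow T_{t}, && s\mapsto |s|,\quad C\mapsto [\,|t|\in C\,].
\end{align*}
Each vertex receives one or two arrows, and finitely many paths start at it. The vertices $G_{n}$ will choose $\sigma$, the vertices $B_{t}$ will attach a finite set to each $\tau$, and the vertices $T_{t}$ will compare the two.

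\begin{lemma}
\label{avoid}The network associated with $M$ has a solution if and only if $M$ is avoidable.
\end{lemma}

\begin{proof}
We write $K(v)$ for $K_{v}$. Suppose first that a solution is given. For a ray $v_{0}\leftarrow v_{1}\leftarrow \cdots$, let $\xi _{n}\in K(v_{n})$ be the point that (N2) assigns to the part of the ray ending at $v_{n}$. The arrow from $v_{n+1}$ to $v_{n}$ takes $\xi _{n+1}$ to $\xi _{n}$. By compactness, the images in $K(v_{n})$ of the marked points $y_{v_{m}}$ converge to $\xi _{n}$ as $m\rightarrow \infty$.

Apply this to $G_{0}\leftarrow G_{1}\leftarrow \cdots$. No integer lies in the image of every $G_{m}$. Hence the points $\xi _{n}$ are strings, and there is $\sigma \in 2^{\N}$ such that
\begin{equation}
m\rightarrow \sigma |n\quad \text{in }K(G_{n})\text{ as }m\rightarrow \infty ,\text{ for every }n.  \label{limG}
\end{equation}
Now fix $\tau \in 2^{\N}$ and consider $B_{\tau |0}\leftarrow B_{\tau |1}\leftarrow \cdots$. No finite string lies in every $B_{\tau |m}$. Hence there is a finite set $C\subseteq \N$, independent of $n$, such that
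\begin{equation}
\tau |m\rightarrow C\quad \text{in }K(B_{\tau |n})\text{ as }m\rightarrow \infty ,\text{ for every }n.  \label{limB}
\end{equation}
The two arrows into $T_{\tau |n}$ take the sequences in (\ref{limG}) and (\ref{limB}) to the same sequence. By continuity, they take the limits to the same point. That is, $(\sigma |n,\tau |n)\in M$ if and only if $n\in C$. Since $C$ is finite, $M$ is avoidable.

Conversely, let $\sigma$ witness that $M$ is avoidable. For a finite or infinite string $s$, let $C(s)$ be the finite set $\{n\leq |s|:(\sigma |n,s|n)\in M\}$. Put $\theta _{t}:=[\,|t|\in C(t)\,]$ and
\begin{eqnarray*}
K(G_{n}) &:=&\{m:m\geq n\}\cup \{\sigma |n\}, \\
K(T_{t}) &:=&\{m:m\geq |t|\}\cup \{\theta _{t}\}, \\
K(B_{t}) &:=&\{s\in 2^{<\N}:s\supseteq t\}\cup \{C(\tau ):\tau \in 2^{\N},\ \tau \supseteq t\}.
\end{eqnarray*}
In the first two spaces, the integers are isolated and converge to the remaining point. For the third, put $\lambda (s):=2^{-|s|}$ for a finite string $s$, and put $\lambda (z):=0$ and $C(z):=z$ for a finite set $z\subseteq \N$. We use the metric
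\begin{equation*}
D(z,z'):=\lambda (z)+\lambda (z')+\sum_{n\in C(z)\triangle C(z')}2^{-n}\qquad (z\neq z').
\end{equation*}
The finite and infinite strings extending $t$ form a compact space, in which the finite strings are isolated. The map $s\mapsto s$, $\tau \mapsto C(\tau )$ takes this space continuously onto $K(B_{t})$. Thus $K(B_{t})$ is compact, and its diameter is at most $3\cdot 2^{-|t|}$.

The set equalities in (N1) are immediate, and so is the continuity of every arrow other than $B_{t}\rightarrow T_{t}$. That arrow sends every set $C(\tau )\in K(B_{t})$ to $\theta _{t}$. Strings are isolated in $K(B_{t})$, and strings converging to a set have lengths tending to infinity. Hence this arrow is continuous too.

Finally, apart from a possible first vertex $T_{t}$, a ray consists of vertices $G_{n}$ or of vertices $B_{t}$. In the first case the images in $K(G_{n})$ shrink to $\sigma |n$. In the second case their diameters tend to $0$. A further continuous map into $K(T_{t})$ preserves the property of shrinking to one point. This gives (N2).
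\end{proof}

\begin{proof}[Proof of Proposition \ref{main}]
The conditions that $d\in \mathbb{R}^{\N\times \N}$ is a metric, and that $F$ is a contraction or a similarity for $d$, are Borel in $(F,d)$. Completeness of $d$ says that every element of $\N^{\N}$ converges or fails to be Cauchy, which is a coanalytic condition. Hence all the sets in the Proposition are $\Sig$.

Let $P\subseteq 2^{\N}$ be $\Sig$, written as in (\ref{normal}). Write $W=\bigcap_{i}U_{i}$, where the sets $U_{i}$ are open and decreasing, and $U_{0}$ is the whole space. For a triple of strings of length $n$, define its \textit{depth} as the largest $i\leq n$ such that $U_{i}$ contains all its infinite extensions. Depth does not decrease under extension. A point lies in $W$ if and only if the depths of its initial segments increase infinitely often.

For $z\in 2^{\N}$, let $M_{z}$ consist of the pairs $(u,t)\in 2^{n}\times 2^{n}$, $n\geq 1$, for which $(z|n,u,t)$ has greater depth than its initial segment of length $n-1$. Then $z\in P$ if and only if $M_{z}$ is avoidable.

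Let $F_{z}$ be the map of the network associated with $M_{z}$. The graph and the sets of this network do not depend on $z$, so we can number the arrows, and identify $X$ with $\N$, once for all $z$. Each value $F_{z}(x)$ depends on finitely many digits of $z$, so $z\mapsto F_{z}$ is continuous. If $z\in P$, then by Lemmas \ref{avoid} and \ref{suf} the map $F_{z}$ is a similarity of any given ratio for some complete metric. If $z\notin P$, then by Lemmas \ref{avoid} and \ref{nec} it is not contractive. Thus $P$ is the preimage of each of the sets in the Proposition.
\end{proof}

Bessaga's condition, and the shrinking of iterated images to an endpoint, are Borel conditions. The existence of a real function satisfying pointwise inequalities is analytic. The requirement that all orbits, or all pairs of orbits, have some Borel property is coanalytic. By Proposition \ref{main}, no countable Boolean combination of conditions of these kinds characterizes the contractive maps.

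\section{Contractive Set-Valued Maps on Uncountable Sets}

The difficulty in the previous section came from completeness. On uncountable sets there is a second one, which arises even when the attractor has three points and completeness is not required.

\begin{definition}
Fix a set of propositional variables. A \textbf{literal} is a variable $q$ or its negation $\lnot q$, with $\lnot \lnot q=q$. A \textbf{system of clauses} is a family, indexed by an arbitrary set $J$, of sequences of literals $(\ell _{j,0},\ell _{j,1},\ldots )$, $j\in J$. It is \textbf{satisfiable} if some assignment of truth values to the variables makes at least one literal true in every clause.
\end{definition}

Repetitions are allowed, so finite clauses are included. Given such a system, choose a starting level $m_{j}\in \N$ for each clause, and a set $R$ of \textit{idle} points, possibly empty. These choices are arbitrary, and will matter only in Proposition \ref{ch}. Let $X$ consist of $R$, a three-point set $Q=\{\top ,\bot ,\ast \}$, and the following distinct points of \textit{level} $n$, for each $n\in \N$:
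\begin{itemize}
\item a point $(\ell ,n)$ for each literal $\ell$;
\item points $a_{j,n}$, $b_{j,n}$, $c_{j,n,k}$ and $c'_{j,n,k}$ for each $j$ with $m_{j}\leq n$ and each $k\leq n$.
\end{itemize}
Put $F(x):=\{\ast \}$ for $x\in R$. Put $F(x):=Q$ for $x\in Q$ and for $x=(\ell ,n)$. Finally, let
\begin{eqnarray*}
F(a_{j,n}) &:=&Q\cup \{a_{j,n+1},b_{j,n}\}\cup \{c_{j,n,k},c'_{j,n,k}:k\leq n\}, \\
F(b_{j,n}) &:=&\{\ast ,\bot \}\cup \{(\ell _{j,k},n):k\leq n\}, \\
F(c_{j,n,k}) &:=&\{\ast ,(\ell _{j,k},n),(\lnot \ell _{j,k},n)\}, \\
F(c'_{j,n,k}) &:=&\{\ast ,(\lnot \ell _{j,k},n),(\ell _{j,k},n+1)\}.
\end{eqnarray*}
This map is finite-valued, and we have the following.

\begin{proposition}
\label{sat}If the system is satisfiable, then for every $\beta \in (0,1)$ the map $F$ is a contraction of modulus $\beta$ for some complete ultrametric. If it is not satisfiable, then $F$ is not a contraction for any metric.
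\end{proposition}

\begin{proof}
Take a satisfying assignment, and for each $j$ choose $k_{j}$ such that $\ell _{j,k_{j}}$ is true. We build a scaffold with $A=Q$, in which $\sim _{k}$ is equality for $k\geq 1$. Conditions (S1) and (S2) are clear. Let $\rho (\ell ,n)\in \{\top ,\bot \}$ be the truth value of $\ell$, and let $\rho =\ast$ at all other points outside $Q$. Put $h=-1$ on $R$, and
\begin{gather*}
h(\ell ,n):=n+1,\qquad h(a_{j,n}):=n-k_{j}-1, \\
h(b_{j,n})=h(c_{j,n,k})=h(c'_{j,n,k}):=n-k_{j}.
\end{gather*}
Then (S3) holds. Condition (S4) asks that $\rho (F(x))=Q$ whenever $h(x)\geq 0$. This equality holds at all the points $(\ell ,n)$, $a_{j,n}$, $c_{j,n,k}$ and $c'_{j,n,k}$. It holds at $b_{j,n}$ as soon as $n\geq k_{j}$. The first assertion now follows from Proposition \ref{crit}.

Next, suppose that $F$ is a contraction of modulus $\beta$ for some metric $d$. Comparing $x$ with a nearest point of $Q$ gives
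\begin{equation}
H(F(x),Q)\leq \beta d(x,Q).  \label{core}
\end{equation}
Let $2\epsilon$ be the least distance between distinct points of $Q$. Call $y$ \textit{positive} if $d(y,\top )<\epsilon$, and \textit{negative} if $d(y,\bot )<\epsilon$. No point is both, and $\ast$ is neither. By (\ref{core}), if $d(x,Q)<\epsilon$, then $F(x)$ contains a positive point and a negative point. Declare a variable $q$ true if $(q,n)$ is positive for all large $n$, and false otherwise.

Fix $j\in J$. By (\ref{core}), $d(y,Q)\leq \beta d(x,Q)$ for $y\in F(x)$. Hence there is $N\geq m_{j}$ such that, for $n\geq N$, all the points $a_{j,n}$, $b_{j,n}$, $c_{j,n,k}$ and $c'_{j,n,k}$ are at distance less than $\epsilon$ from $Q$. A positive point of $F(b_{j,N})$ must have the form $(\ell ,N)$, where $\ell =\ell _{j,k}$ and $k\leq N$.

Suppose that $n\geq N$ and that $(\ell ,n)$ is positive. The negative point of $F(c_{j,n,k})$ must then be $(\lnot \ell ,n)$. In turn, the positive point of $F(c'_{j,n,k})$ must be $(\ell ,n+1)$. By induction, $(\ell ,n)$ is positive and $(\lnot \ell ,n)$ is negative for all $n\geq N$. Whether $\ell$ is a variable or the negation of one, our assignment makes it true. Thus every clause is satisfied.
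\end{proof}

We now apply this to a classical equivalent of the continuum hypothesis, $2^{\aleph _{0}}=\aleph _{1}$, due to Sierpi\'{n}ski (1934).

\begin{proposition}
\label{ch}There is an explicit finite-valued map $F$ on $[0,1]$, whose graph is closed in the usual topology, such that $F$ is contractive if and only if the continuum hypothesis holds.
\end{proposition}

\begin{proof}
Take variables $q_{x,y,i}$, where $x,y\in 2^{\N}$ and $i\in \N\cup \{\infty \}$. There are two kinds of clauses. For each pair $(x,y)$ we take
\begin{equation*}
(q_{x,y,0},\ q_{y,x,0},\ q_{x,y,1},\ q_{y,x,1},\ \ldots ),
\end{equation*}
with starting level $0$. For each $(x,y,z,i)$ with $y\neq z$ we take the clause that alternates between $\lnot q_{x,y,i}$ and $\lnot q_{x,z,i}$. Its starting level is the first position at which $y$ and $z$ differ.

This system is satisfiable if and only if there are countable sets $S_{x}\subseteq 2^{\N}$ such that, for all $x$ and $y$, either $y\in S_{x}$ or $x\in S_{y}$. Indeed, an assignment gives the sets $S_{x}:=\{y:q_{x,y,i}$ is true for some $i\}$, and injections $S_{x}\rightarrow \N$ give an assignment. Under the continuum hypothesis, well-order $2^{\N}$ in type $\omega _{1}$ and take $S_{x}:=\{y:y\preceq x\}$. If the hypothesis fails and such sets are given, choose $Z\subseteq 2^{\N}$ of cardinality $\aleph _{1}$, and then $y\notin \bigcup_{x\in Z}S_{x}$. We obtain $Z\subseteq S_{y}$, a contradiction. By Proposition \ref{sat}, it remains to identify $X$ with $[0,1]$ so that the graph of $F$ is closed.

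Regard $\N\cup \{\infty \}$ as a convergent sequence with its limit. The literals then form a compact zero-dimensional metrizable space. So do the indices $j$ with $m_{j}\leq n$, for each $n$, and each $\ell _{j,k}$ depends continuously on $j$. The set $X_{n}$ of points of level $n$ is therefore a finite topological sum of such spaces. On each summand, $F$ is given by finitely many continuous maps into $X_{n}$, $X_{n+1}$ or $Q$.

Embed $X_{n}$ homeomorphically in $[\frac{1}{2n+3},\frac{1}{2n+2}]$, and put $\ast =0$, $\bot =\frac{3}{4}$ and $\top =1$. Let $R$ be the rest of $[0,1]$. Every value of $F$ contains $\ast$. Hence the graph of $F$ is the union of $[0,1]\times \{0\}$, of $Q\times Q$, and of the compact graphs of $F$ over the sets $X_{n}$. As $n\rightarrow \infty$, these last graphs accumulate only on $\{0\}\times Q$. The union is therefore closed.
\end{proof}

By Bessaga's theorem, a single-valued map is contractive whenever its restrictions to all nonempty countable invariant sets are. For set-valued maps, no such principle holds at any size below the first measurable cardinal.

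\begin{corollary}
Let $\kappa$ be an infinite cardinal that carries no countably complete nonprincipal ultrafilter. There is a finite-valued map which is not contractive, although its restriction to every nonempty invariant set of cardinality less than $\kappa$ is contractive.
\end{corollary}

\begin{proof}
Take a variable $q_{S}$ for each $S\subseteq \kappa$. Take the clause $(q_{S_{0}},q_{S_{1}},\ldots )$ for each partition of $\kappa$ into a sequence of possibly empty sets, the clause $(\lnot q_{S},\lnot q_{S'})$ for each disjoint pair $S,S'$, and the clause $(\lnot q_{\{i\}})$ for each $i\in \kappa$. A satisfying assignment would select exactly one member of every countable partition, and never a singleton. The selected sets would form a countably complete nonprincipal ultrafilter. Thus the map $F$ of this system is not contractive.

A nonempty invariant set $X'$ contains $Q$. If $|X'|<\kappa$, then fewer than $\kappa$ clauses have points in $X'$. For some $i$, the clause $(\lnot q_{\{i\}})$ is not among them. They are then all satisfied by making $q_{S}$ true exactly when $i\in S$. The scaffold constructed for these clauses in Proposition \ref{sat} restricts to $X'$, and Proposition \ref{crit} applies.
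\end{proof}

\section{An Application: Recognizing Contractive Games}

Consider a two-player game with strategy sets $X_{1},X_{2}$ and payoffs $u_{1},u_{2}$. Let $BR_{1}(y)$ be the set of maximizers of $u_{1}(\cdot ,y)$, let $BR_{2}(x)$ be the set of maximizers of $u_{2}(x,\cdot )$, and assume that these sets are nonempty. The pure-strategy Nash equilibria are the fixed points of $BR(x,y):=BR_{1}(y)\times BR_{2}(x)$. Adapting the term of Loch-Temzelides (2022), we call the game \textbf{contractive} if there are complete metrics $d_{1},d_{2}$ on the strategy sets such that $BR$ is a contraction for the product metric. The maximum, the sum and the Euclidean product metric may equally be used in what follows.

\begin{lemma}
\label{game}Suppose that $X_{1}=X_{2}=X$, $BR_{1}(y)=F(y)$ and $BR_{2}(x)=\{x\}$. Then the game is contractive if and only if $F$ is contractive.
\end{lemma}

\begin{proof}
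If $F$ is a contraction of modulus $\beta$ for a complete metric $d$, take $d_{1}:=d$ and $d_{2}:=\sqrt{\beta }\,d$. Each best response then has Lipschitz constant at most $\sqrt{\beta }$, and so does $BR$. Conversely, let $BR$ be a contraction of modulus $\beta$, and let $H_{1}$ be the Hausdorff distance of $d_{1}$. Varying one strategy at a time gives $H_{1}(F(y),F(y'))\leq \beta d_{2}(y,y')$ and $d_{2}(x,x')\leq \beta d_{1}(x,x')$. Hence $F$ is a contraction of modulus $\beta ^{2}$ for $d_{1}$.
\end{proof}

The results of the two previous sections now carry over to games.

\begin{corollary}
(a) Among two-player games with strategy sets $\N$ and payoffs in $\{0,1\}$, the contractive games form a complete $\Sig$ set. So do the contractive games in which the first player always has exactly two best responses and the second exactly one. (b) There is a two-player game with strategy sets $[0,1]$, payoffs of class $C^{\infty }$, and finite sets of best responses, which is contractive if and only if the continuum hypothesis holds.
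\end{corollary}

\begin{proof}
\textit{(a)} Both sets are $\Sig$, as in the proof of Proposition \ref{main}. Given a two-valued map $F$ on $\N$, let $u_{1}(x,y)=1$ exactly when $x\in F(y)$, and let $u_{2}(x,y)=1$ exactly when $x=y$. The game depends continuously on $F$, so Lemma \ref{game} and Proposition \ref{main} give the conclusion.

\textit{(b)} Let $F$ be the map of Proposition \ref{ch}. Every closed subset of the plane is the zero set of a nonnegative $C^{\infty }$ function (Whitney, 1934). Let $\psi$ be such a function for $\{(x,y):x\in F(y)\}$, and put $u_{1}:=-\psi$ and $u_{2}(x,y):=-(x-y)^{2}$. Then $BR_{1}=F$ and $BR_{2}(x)=\{x\}$, and Lemma \ref{game} applies.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BNS} Banakh, T., Nowak, M., and Strobin, F. (2015). Detecting topological and Banach fractals among zero-dimensional spaces. \textit{Topology Appl.} 196, 22--30.

\bibitem{Be} Bessaga, C. (1959). On the converse of the Banach fixed-point principle. \textit{Colloq. Math.} 7, 41--43.

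\bibitem{Co} Com\u{a}neci, A. (2017). On Fryszkowski's problem. \textit{Stud. Univ. Babe\c{s}-Bolyai Math.} 62, 537--542.

\bibitem{Hu} Hutchinson, J. (1981). Fractals and self-similarity. \textit{Indiana Univ. Math. J.} 30, 713--747.

\bibitem{Jac} Jachymski, J. (2000). A short proof of the converse to the contraction principle and some related results. \textit{Topol. Methods Nonlinear Anal.} 15, 179--186.

\bibitem{Jan} Janos, L. (1967). A converse of Banach's contraction theorem. \textit{Proc. Amer. Math. Soc.} 18, 287--289.

\bibitem{Ke} Kechris, A. S. (1995). \textit{Classical Descriptive Set Theory}. Springer.

\bibitem{LT} Loch-Temzelides, T. (2022). On fixed points of locally and pointwise contractive set-valued maps with an application to the existence of Nash equilibrium in games. arXiv preprint.

\bibitem{Me} Meyers, P. R. (1967). A converse to Banach's contraction theorem. \textit{J. Res. Nat. Bur. Standards} 71B, 73--76.

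\bibitem{MM} Miculescu, R., and Mihail, A. (2017). A generalization for a finite family of functions of the converse of Browder's fixed point theorem. arXiv:1701.07965.

\bibitem{Na} Nadler, S. B., Jr. (1969). Multi-valued contraction mappings. \textit{Pacific J. Math.} 30, 475--488.

\bibitem{No} Nowak, M. (2013). Topological classification of scattered IFS-attractors. \textit{Topology Appl.} 160, 1889--1901.

\bibitem{Si} Sierpi\'{n}ski, W. (1934). \textit{Hypoth\`{e}se du continu}. Monografie Matematyczne 4.

\bibitem{TV} Todor\v{c}evi\'{c}, S., and Vidny\'{a}nszky, Z. (2021). A complexity problem for Borel graphs. \textit{Invent. Math.} 226, 225--249.

\bibitem{VX} Vlatakis-Gkaragkounis, E.-V., and Xiong, P. (2026). On the complexity of finding fixed points for set-valued contractions. arXiv:2609.14101.

\bibitem{Wh} Whitney, H. (1934). Analytic extensions of differentiable functions defined in closed sets. \textit{Trans. Amer. Math. Soc.} 36, 63--89.
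\end{thebibliography}

\end{document}
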